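# Plug-in estimation of linear functionals in Hilbert scales: near-optimality of discrepancy principles and an entropy criterion for adaptation

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62C07, 62C20, 65J20.

*Key words and phrases.* Adaptive estimation, complete class, discrepancy principle, Hilbert scales, inverse problems, linear functionals, metric entropy.

**Abstract**

We study how accurately many linear functionals can be read off a single reconstruction in a linear inverse problem with Gaussian white noise of level $\varepsilon$. The operator is linked to a Hilbert scale whose eigenvalue counting function grows at most polynomially. Reconstructions are arbitrary, except that their second moment at the zero solution is bounded by a power of $1/\varepsilon$.

We prove that every such reconstruction is dominated by a discrepancy principle: a family of linear estimators with one cut-off index, chosen by testing the residual. The domination holds for every functional and every ball at once, up to a factor $\ln(1/\varepsilon)$ in root mean square error and a remainder of arbitrarily high order in $\varepsilon$.

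We deduce an entropy criterion for families of singular functionals of a given order. One reconstruction attains the usual rates for the family, up to $\varepsilon^{-o(1)}$, on some interval of smoothness values if and only if the dyadic blocks of the family have a finite entropy exponent. For balls of unknown radius we give a sufficient and a necessary bound on this exponent at each smoothness. Neither bound can be improved in general.

## 1 Introduction

This paper is about estimating many linear functionals of an unknown element $x$ from one reconstruction of that element. Let $X$ be a real separable Hilbert space and $A$ a known injective linear operator. The data are

$$y(\phi)=\langle Ax,\phi\rangle+\varepsilon\xi(\phi),\qquad \phi\in X, \tag{1}$$

where $\xi$ is a centered Gaussian process with $\mathbb E\,\xi(\phi)\xi(\psi)=\langle\phi,\psi\rangle$. A reconstruction $\hat x$ provides a plug-in estimate $\langle f,\hat x\rangle$ of every functional $\langle f,x\rangle$. Its accuracy on a solution set $W$ is measured by

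$$\mathcal R[\hat x;f,W]=\sup_{x\in W}\big(\mathbb E_x\langle f,\hat x-x\rangle^2\big)^{1/2}.$$

For a single functional the problem is well understood. If $W$ is convex and symmetric, the minimax risk has the order of the modulus of continuity

$$\sup\{|\langle f,x\rangle|:\ x\in W,\ \|Ax\|\le\varepsilon\}; \tag{2}$$

see Donoho (1994). If $W$ is unknown, a logarithmic factor is typically lost (Lepskii (1990)). Goldenshluger and Pereverzev (2000) treated inverse problems in a Hilbert scale $\{X_s\}$, with an operator that smooths by $a$ and a representer $f\in X_\nu$, $\nu<a$. Up to a logarithm, their estimator attains the rate

$$M^{1-r}\varepsilon^{r},\qquad r=r(\mu)=\frac{\mu+\nu}{\mu+a}, \tag{3}$$

on the balls $W_\mu(M)=\{\|x\|_\mu\le M\}$, for a range of unknown $\mu$ and $M$. Cai and Low (2005) developed a theory for collections of convex sets, and Laurent, Ludeña and Prieur (2008) an approach through model selection.

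These adaptive procedures are tuned to the functional. Their output is not linear in $f$, so it does not come from any one estimate of $x$. Neighbouring problems behave differently. If $W$ is a known ellipsoid, one Tikhonov solution serves all functionals (Li (1982)). Under deterministic noise, the discrepancy principle of Morozov (1966) selects the regularization parameter without reference to $f$ or $\mu$ (see Tautenhahn (1996)). It is therefore natural to ask when, under white noise, one may solve the equation first, and when each functional must be treated separately, as in the linear functional strategy of Anderssen (1986).

Several special cases have been studied. Wavelet thresholding adapts for all point values at once (Donoho, Johnstone, Kerkyacharian and Picard (1995)). Knapik, Szabó, van der Vaart and van Zanten (2016) conjectured, and Szabó (2014) proved, that a particular empirical Bayes method is suboptimal for linear functionals. Bickel and Ritov (2003) introduced the plug-in property for functionals estimable at the parametric rate, and showed that it depends on the size of the family.

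Our goal is to describe what an arbitrary reconstruction can achieve for an arbitrary family of functionals. We assume a link condition on $A$, at most polynomial growth of the eigenvalue counting function, and a polynomial bound in $1/\varepsilon$ on the second moment of $\hat x$ at $x=0$. There are two main results.

The first is a complete class theorem (Theorem 4.2). Every reconstruction can be replaced by a *discrepancy estimator*, whose only nonlinear step is the choice of one cut-off index by a test of the residual. For every $f$ and every ball, the replacement costs at most a factor $C\ln(1/\varepsilon)$ and a remainder of arbitrarily high order. Within the same tolerance, the attainable risks are described by an analogue of (2), in which the ball $\|Ax\|\le\varepsilon$ gives way to the set of signals that the test fails to detect. The test comes from an existence argument, and we make no claim about its computational cost.

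The second result is a geometric criterion (Theorem 5.1). To a family $F$ of representers of order $\nu$ we attach an entropy exponent $w(F)\in[0,\infty]$. One reconstruction attains (3), up to $\varepsilon^{-o(1)}$, uniformly over $F$ and on some interval of values of $\mu$, if and only if $w(F)<\infty$. For instance, in the periodic planar Sobolev scale with $a>1/2$, one reconstruction adapts for the integrals over all discs. For the integrals over all convex sets, no reconstruction attains (3) at even two values of $\mu$.

The main step is to extract a test from a reconstruction. It borrows the use of Bernstein's inequality from Pisier's bound on the $K$-convexity constant (Pisier (1989), Chapter 2), and it relies on Birnbaum's theorem on convex acceptance regions. Our selection rule is of Lepskii's type. For earlier statistical uses of residual constraints see Nemirovski (2000) and Blanchard and Mathé (2012).

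Section 2 sets out the assumptions. Section 3 defines the discrepancy estimator and bounds its risk, and Section 4 proves the complete class theorem. Section 5 contains the entropy criterion. Section 6 shows that its bounds are sharp and gives examples.

## 2 Formulation and assumptions

Let $L$ be a self-adjoint operator with an orthonormal eigenbasis $(e_k)$ and eigenvalues $1\le\lambda_1\le\lambda_2\le\dots\to\infty$. The space $X_s$, $s\in\mathbb R$, has norm $\|x\|_s^2=\sum_k\lambda_k^{2s}\langle x,e_k\rangle^2$. We write $\langle\cdot,\cdot\rangle$ also for the duality between $X_{-s}$ and $X_s$, and for the Euclidean inner product.

**Assumption 1** *For some $a\ge0$ and $D\ge1$,*
$$\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a},\qquad x\in X_{-a}.$$

**Assumption 2** *For some $d>0$ and $C_0$, we have $\#\{k:\lambda_k<\lambda\}\le C_0\lambda^d$ for all $\lambda\ge1$.*

The lower constant in Assumption 1 has been set to one by rescaling $A$ and $\varepsilon$ together. Every compact injective $A$ with $\|A\|\le1$ satisfies the assumption with $L=(A^*A)^{-1/2}$ and $a=1$. Assumption 2 then says that the singular values decay at least polynomially.

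Fix $s>-a$. A *reconstruction* is a possibly randomized statistic with values in $X_s$, and representers $f$ belong to $X_{-s}$. A *solution set* is an ellipsoid

$$W=\Big\{x:\sum_k\varphi_k^2\langle x,e_k\rangle^2\le1\Big\},\qquad \varphi_k\lambda_k^{-s}\ \text{positive and non-decreasing}. \tag{4}$$

The balls $W_\mu(M)$ with $\mu\ge s$ correspond to $\varphi_k=\lambda_k^\mu/M$. We call $\hat x=\hat x_\varepsilon$ *tempered* if, for some $m$ and all small $\varepsilon$,

$$\mathbb E_0\|\hat x\|_s^2\le\varepsilon^{-m}. \tag{5}$$

This concerns only the solution $x=0$, and it allows the error to diverge at any polynomial rate.

For an integer $n$ define $\theta(x)\in\mathbb R^n$ and $G:\mathbb R^n\to X_s$ by

$$\theta(x)=\big(\varepsilon^{-1}\lambda_k^{-a}\langle x,e_k\rangle\big)_{k\le n},\qquad G\theta=\varepsilon\sum_{k\le n}\lambda_k^a\theta_ke_k .$$

Thus $G\theta(x)$ is the projection of $x$ onto the span of $e_1,\dots,e_n$. Put $\Theta_W=\{\theta\in\mathbb R^n:G\theta\in W\}$. For a linear map $T:\mathbb R^n\to X_s$, the vector $T^*f\in\mathbb R^n$ is defined by $\langle T^*f,\theta\rangle=\langle f,T\theta\rangle$. Throughout, $\zeta$ and $\zeta'$ are independent standard Gaussian vectors in $\mathbb R^n$.

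**Lemma 2.1** *Let Assumption 1 hold. With the help of auxiliary randomness one can construct:*

*(a) from the data (1), a vector $z\sim N(\theta(x),I)$;*

*(b) from a vector $z\sim N(\theta,I)$, a process distributed as (1) with solution $G\theta/D$.*

*The constructions do not depend on $x$ or $\theta$.*

**Proof** Let $B,B'$ be linear maps into Hilbert spaces with $\|Bv\|\le\|B'v\|$ for all $v$. Then $B=UB'$ for a contraction $U$. Suppose that $y'$ is an observation of $B'v$ in unit white noise, and let $\xi'$ be an independent white noise. Then
$$\phi\mapsto y'(U^*\phi)+\xi'\big((I-UU^*)^{1/2}\phi\big)$$
is an observation of $Bv$ in unit white noise. Now (a) follows from $\|\theta(x)\|\le\|Ax\|/\varepsilon$, and (b) from $\|AG\theta\|/(D\varepsilon)\le\|\theta\|$. □

## 3 Discrepancy estimator

Let $0<\delta\le1/12$. A *rule of level $\delta$* is a pair $(T,K)$, where $T:\mathbb R^n\to X_s$ is linear and $K\subset\mathbb R^n$ is a closed convex set with $\mathbb P\{\zeta\in K\}\ge1-\delta$. We view $K$ as the acceptance region of a test for pure noise. Put
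$$\pi(\theta)=\mathbb P\{\theta+\zeta\in K\},$$
and call $\theta$ *undetected* if $\pi(\theta)\ge1/2$.

Let $z$ be as in Lemma 2.1(a), and let $P_i$ project onto the first $i$ coordinates. The residual after fitting these coordinates, refilled with simulated noise, is
$$z^{(i)}=(I-P_i)z+P_i\zeta'.$$
The *discrepancy estimator* associated with $(T,K)$ is

$$\tilde x=GP_{\hat\jmath}\,z+T(I-P_{\hat\jmath})z,\qquad \hat\jmath=\min\{0\le j\le n:\ z^{(i)}\in K\ \text{for all}\ j\le i<n\}. \tag{6}$$

If $T=0$ and $K$ is a Euclidean ball, this is a version of Morozov's principle for spectral cut-off. Neither $f$ nor $W$ enters (6). Its accuracy is governed by the modulus

$$\omega_{T,K}(f,W)=\|T^*f\|+\sup\big\{|\langle f,(G-T)\theta\rangle|:\ \theta\in\Theta_W\ \text{undetected}\big\}. \tag{7}$$

**Lemma 3.1** *(a) If $\|\theta\|\le1$, then $1-\pi(\theta)\le(e\delta)^{1/2}$, and $\theta$ is undetected.*

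*(b) If $u\ge1$ and $\pi(\theta/u)<1/2$, then $\pi(\theta)\le(6/11)^u$.*

**Proof** The likelihood ratio of $N(\theta,I)$ to $N(0,I)$ has second moment $e^{\|\theta\|^2}$. Hence (a) follows from the Cauchy–Schwarz inequality and $e\delta<1/4$.

Since $K$ is convex, $\pi$ is log-concave (Prékopa (1973)). Therefore $1/2>\pi(\theta)^{1/u}(11/12)^{1-1/u}$, which gives (b). □

**Theorem 3.1** *Let Assumption 1 hold, and let $(T,K)$ be a rule of level $\delta$. For every $f\in X_{-s}$ and every solution set (4),*

$$\mathcal R[\tilde x;f,W]\le5\,\omega_{T,K}(f,W)+\Big(\frac{\lambda_{n+1}^s}{\varphi_{n+1}}+2\varepsilon\lambda_n^{a+s}n^{1/4}\delta^{1/8}\Big)\|f\|_{-s}. \tag{8}$$

**Proof** Fix $x\in W$ and write $\theta=\theta(x)\in\Theta_W$ and $z=\theta+\zeta$. Put $g=G^*f$ and $h=T^*f$. Let $\rho$ be the supremum in (7), so that $\omega:=\omega_{T,K}(f,W)=\rho+\|h\|$. We have

$$\langle f,\tilde x-x\rangle=\langle f,G\theta-x\rangle-\langle g-h,(I-P_{\hat\jmath})\theta\rangle+\langle h,(I-P_{\hat\jmath})\zeta\rangle+\langle g,P_{\hat\jmath}\zeta\rangle .$$

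The first term is at most $\|f\|_{-s}\lambda_{n+1}^s/\varphi_{n+1}$ in absolute value.

For the second term fix $u\ge1$. Let $i$ be the largest index with $|\langle g-h,(I-P_i)\theta\rangle|>u\rho$, if there is one. Then $i<n$. The vector $(I-P_i)\theta/u$ lies in $\Theta_W$, and by the definition of $\rho$ it is not undetected. The second term can exceed $u\rho$ in absolute value only if $\hat\jmath\le i$, and then $z^{(i)}\in K$. Since $z^{(i)}\sim N((I-P_i)\theta,I)$, Lemma 3.1(b) bounds the probability of this event by $(6/11)^u$. Hence the second term has $L_2$-norm at most
$$\rho\Big(1+\int_1^\infty2u\,(6/11)^u\,du\Big)^{1/2}\le\tfrac52\rho .$$

By Doob's inequality, the third term has $L_2$-norm at most $2\|h\|$.

For the fourth term note that $\Theta_W=\{\theta:\sum_k(\varepsilon\varphi_k\lambda_k^a)^2\theta_k^2\le1\}$, with non-decreasing weights. Let $j_*$ be the number of $k\le n$ with $\varepsilon\varphi_k\lambda_k^a\le1$. Every unit vector supported on the first $j_*$ coordinates lies in $\Theta_W$ and is undetected. It follows that $\|P_{j_*}g\|\le\rho+\|h\|=\omega$. By Doob's inequality, the event $\{\hat\jmath\le j_*\}$ contributes at most $2\omega$ to the $L_2$-norm.

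For $i\ge j_*$ we have $\|(I-P_i)\theta\|\le1$. Lemma 3.1(a) therefore gives $\mathbb P\{\hat\jmath>j_*\}\le n(e\delta)^{1/2}$. By Hölder's inequality and Doob's inequality in $L_4$, this event contributes at most
$$\tfrac43\,3^{1/4}\|g\|\,n^{1/4}(e\delta)^{1/8}\le2\|g\|\,n^{1/4}\delta^{1/8}.$$
Finally, $\|g\|\le\varepsilon\lambda_n^{a+s}\|f\|_{-s}$. Adding the bounds gives (8). □

## 4 Completeness

We now construct a rule from an arbitrary reconstruction. The difficulty is that $\hat x$ need not be usable as a test statistic. At $x=0$ each $\langle f,\hat x\rangle$ may be small while the supremum over the relevant $f$ is large. We overcome this by removing the Hermite components of $\hat x$ of low degree and damping the others exponentially.

**Lemma 4.1** *For every integer $q\ge1$ there are finitely many nodes $t_i\in[-\frac12,\frac12]$ and real weights $c_i$ such that*
$$\sum_i|c_i|\le2q,\qquad\sum_ic_it_i^l=\mathbf 1\{l=1\}\quad\text{for }0\le l\le q .$$

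**Proof** By Bernstein's inequality, $|p'(0)|\le2q\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $q$. In the dual of this finite-dimensional space, the absolutely convex hull of the evaluations at points of $[-\frac12,\frac12]$ is compact. By the separation theorem it contains the functional $p\mapsto p'(0)/(2q)$. □

The next statement is the Gaussian case of the complete class theorem of Birnbaum (1955); see also Matthes and Truax (1967).

**Lemma 4.2** *For every Borel set $B\subset\mathbb R^n$ there is a closed convex set $K$ such that $\mathbb P\{\zeta\in K\}\ge\mathbb P\{\zeta\in B\}$ and $\mathbb P\{\theta+\zeta\in K\}\le\mathbb P\{\theta+\zeta\in B\}$ for all $\theta\ne0$.*

**Theorem 4.1** *Let Assumption 1 hold, and let $\hat x$ be a reconstruction with $\Gamma^2=\mathbb E_0\|\hat x\|_s^2<\infty$. Fix $n$, $\delta\in(0,1/12]$ and $\tau>0$. Let $q\ge1$ be an integer with $q2^{-q}D\Gamma\le\tau\sqrt\delta$. Then there is a rule $(T,K)$ of level $\delta$ such that, for all $f\in X_{-s}$ and all solution sets $W$,*

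$$\|T^*f\|\le D\,\mathcal R[\hat x;f,\{0\}], \tag{9}$$

$$\omega_{T,K}(f,W)\le3(q+1)D\,\mathcal R[\hat x;f,W]+\tau\|f\|_{-s}. \tag{10}$$

**Proof** Given $z\in\mathbb R^n$, generate data by Lemma 2.1(b), compute $D\hat x$, and average over all auxiliary randomness. This defines, for almost every $z$, an element $S(z)\in X_s$ with $\mathbb E\|S(\zeta)\|_s^2\le D^2\Gamma^2$.

Expand $S=\sum_{l\ge0}S_l$ into its Hermite components of degree $l$. They are orthogonal in the space of $X_s$-valued functions that are square integrable for the standard Gaussian measure. The component $S_1$ is linear, and we define $T$ by $Tz=S_1(z)$.

For $|t|<1$, Mehler's formula gives, almost everywhere,
$$(U_tS)(z):=\mathbb E\,S\big(tz+\sqrt{1-t^2}\,\zeta'\big)=\sum_{l\ge0}t^lS_l(z).$$
With the nodes and weights of Lemma 4.1, put

$$V=\sum_ic_iU_{t_i}S-S_1=\sum_{l>q}\Big(\sum_ic_it_i^l\Big)S_l .$$

Each coefficient on the right is at most $2q\cdot2^{-q-1}$ in absolute value. Hence
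$$\mathbb E\|V(\zeta)\|_s^2\le(q2^{-q}D\Gamma)^2\le\tau^2\delta .$$
The set $B=\{z:\|V(z)\|_s\le\tau\}$ therefore satisfies $\mathbb P\{\zeta\in B\}\ge1-\delta$. Let $K$ be the convex set given by Lemma 4.2. Then $(T,K)$ is a rule of level $\delta$, and it depends on neither $f$ nor $W$.

Now fix $f$ and $W$. Write $g=G^*f$, $h=T^*f$ and $R=D\,\mathcal R[\hat x;f,W]$. If $\theta\in\Theta_W$, then $G\theta/D\in W$, and Jensen's inequality gives

$$\mathbb E\big(\langle f,S(\theta+\zeta)\rangle-\langle g,\theta\rangle\big)^2\le R^2. \tag{11}$$

By orthogonality,
$$\|h\|^2=\mathbb E\langle f,S_1(\zeta)\rangle^2\le\mathbb E\langle f,S(\zeta)\rangle^2\le D^2\mathcal R^2[\hat x;f,\{0\}].$$
This proves (9), and in particular $\|h\|\le R$.

Let $\theta\in\Theta_W$ and $z=\theta+\zeta$. Since $\sum_ic_it_i=1$,

$$\langle f,V(z)\rangle-\langle g-h,\theta\rangle=\sum_ic_i\big(\langle f,U_{t_i}S(z)\rangle-\langle g,t_i\theta\rangle\big)-\langle h,\zeta\rangle. \tag{12}$$

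The vector $t_iz+\sqrt{1-t_i^2}\,\zeta'$ has law $N(t_i\theta,I)$, and $t_i\theta\in\Theta_W$. By (11) and Jensen's inequality, each bracket in (12) has $L_2$-norm at most $R$. So the left side of (12) has $L_2$-norm at most $(2q+1)R$.

Suppose in addition that $\theta\neq0$ is undetected. Then $\mathbb P\{z\in B\}\ge1/2$, and on this event $|\langle f,V(z)\rangle|\le\tau\|f\|_{-s}$. Consequently
$$|\langle g-h,\theta\rangle|\le\tau\|f\|_{-s}+\sqrt2\,(2q+1)R .$$
This also holds for $\theta=0$. Adding $\|h\|\le R$ gives (10). □

**Theorem 4.2** *Let Assumptions 1 and 2 hold, and let $m>0$. There are $C$ and $\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every reconstruction $\hat x$ satisfying (5), there is a discrepancy estimator $\tilde x$ such that*

$$\mathcal R[\tilde x;f,W_\mu(M)]\le C\ln(1/\varepsilon)\,\mathcal R[\hat x;f,W_\mu(M)]+\big(\varepsilon^m+M\varepsilon^{m(\mu-s)}\big)\|f\|_{-s}$$

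*simultaneously for all $f\in X_{-s}$, all $\mu>s$ and all $M>0$.*

**Proof** Let $n=\#\{k:\lambda_k<\varepsilon^{-m}\}$, so that $n\le C_0\varepsilon^{-md}$. For the ball $W_\mu(M)$ we have $\lambda_{n+1}^s/\varphi_{n+1}\le M\varepsilon^{m(\mu-s)}$.

Take $\tau=\varepsilon^m/10$. Take for $\delta$ a power of $\varepsilon$ high enough that $2\varepsilon\lambda_n^{a+s}n^{1/4}\delta^{1/8}\le\varepsilon^m/2$. By (5), the condition on $q$ in Theorem 4.1 holds for some $q=O(\ln(1/\varepsilon))$. Now insert (10) into (8). □

Condition (5) persists when $m$ is increased, so the remainder can be given any polynomial order at the expense of the constant $C$.

Theorems 3.1 and 4.1 identify the attainable risks. Up to the logarithm and the remainder, a bound $\psi(f,W)$ is attained by one tempered reconstruction exactly when $\psi\ge\omega_{T,K}$ for some rule whose level is a high power of $\varepsilon$. Lower bounds thus reduce to finding signals that a given test cannot detect.

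## 5 Adaptation

Fix $\nu<a$ and put $b=a-\nu$. For $j\ge0$ let $\Pi_j$ be the projection onto the span of the $e_k$ with $2^j\le\lambda_k<2^{j+1}$. We call these indices *block $j$* and denote their number by $n_j$.

A non-empty family $F$ of representers has *order $\nu$* if
$$\|\Pi_jf\|_\nu\le1\qquad\text{for all }f\in F,\ j\ge0 .$$
Subsets of the unit ball of $X_\nu$ are examples. A family of order $\nu$ is bounded in $X_{-s}$ for every $s>-\nu$. From now on, "tempered" means that (5) holds for some $s>-\nu$.

Let $H_j(u)$ be the logarithm of the largest cardinality of a subset of $\Pi_jF$ whose pairwise $X_\nu$-distances exceed $u$. The *entropy exponent* $w(F)$ is the infimum of all $w\ge0$ such that, for every $\eta>0$,

$$H_j(u)\le C_\eta\,2^{\eta j}u^{-w}\qquad(j\ge0,\ 0<u\le1).$$

If there is no such $w$, we set $w(F)=\infty$.

For $\mu>-\nu$ the exponent $r=r(\mu)$ in (3) increases from $0$ to $1$, and $1-r=b/(\mu+a)$. We say that $\hat x$ is *adaptive for $F$ at $\mu$* if

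$$\sup_{f\in F}\mathcal R[\hat x;f,W_\mu(M)]\le\varepsilon^{-o(1)}M^{1-r}\varepsilon^r\qquad\text{uniformly in }\varepsilon\le M\le1. \tag{13}$$

The benchmark is the rate (3), which is common to all functionals of order $\nu$. By (2), it is the minimax rate of an individual $f$ whenever the norms $\|\Pi_jf\|_\nu$ are also bounded away from zero.

**Theorem 5.1** *Let Assumptions 1 and 2 hold, and let $F$ have order $\nu<a$.*

*(i) There is one tempered reconstruction that is adaptive for $F$ at every $\mu>-\nu$ with $w(F)\le2/r(\mu)$. For it, (13) holds even with the supremum over $F$ inside the expectation.*

*(ii) If some tempered reconstruction is adaptive for $F$ at $\mu$, then*
$$w(F)\le\max\Big\{\frac4{r(\mu)},\ \frac d{a-\nu}\Big\}.$$

*(iii) We have $w(F)<\infty$ if and only if there are $-\nu<\mu_1<\mu_2$ and a tempered reconstruction with*
$$\sup_{f\in F}\mathcal R[\hat x;f,W_{\mu_i}(1)]\le\varepsilon^{r(\mu_i)-o(1)},\qquad i=1,2 .$$

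We prepare the proof with some notation and two lemmas. Put $\sigma_j=\varepsilon2^{jb}$. If block $j$ lies among the first $n$ indices, then

$$\sigma_j\|\Pi_jf\|_\nu\le\|G^*\Pi_jf\|\le2^b\sigma_j\|\Pi_jf\|_\nu. \tag{14}$$

For $\theta$ supported on block $j$, define the seminorm
$$|\theta|_F=\sigma_j^{-1}\sup_{f\in F}|\langle f,G\theta\rangle| .$$
It does not depend on $\varepsilon$.

**Lemma 5.1** *Let $\mu>-\nu$ and $r=r(\mu)<r_0\le1$. Suppose that a tempered reconstruction satisfies*

$$\sup_{f\in F}\mathcal R[\hat x;f,W_\mu(1)]\le\varepsilon^{r-o(1)},\qquad\sup_{f\in F}\mathcal R[\hat x;f,\{0\}]\le\varepsilon^{r_0-o(1)}. \tag{15}$$

*Put $\kappa=(\mu+a)(r_0-r)/(1+r-r_0)$ and $n=n_0+\dots+n_j$. For all large $j$ and all $1\le t\le2^{\kappa j}$ there is a set $K\subset\mathbb R^n$ with $\mathbb P\{\zeta\in K\}\ge11/12$ such that*
$$|\theta|_F\le2^{o(j)}t^{1-r}$$
*for every undetected $\theta$ supported on block $j$ with $\|\theta\|\le2t$. The term $o(j)$ is uniform in $t$.*

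**Proof** Decreasing $s$ preserves (5), so we may assume $-\nu<s<\mu$. Choose
$$\varepsilon=2^{-(j+1)(\mu+a)}/(2t).$$
Then $\ln(1/\varepsilon)\asymp j$ uniformly in $t$, and $G\theta\in W_\mu(1)$ for the vectors $\theta$ in question.

Apply Theorem 4.1 with $\delta=1/12$, $\tau=\varepsilon$ and $q=O(j)$. By (9), (10) and (15), for $f\in F$,
$$|\langle f,G\theta\rangle|\le\omega_{T,K}(f,W_\mu(1))+2t\|T^*f\|\le2^{o(j)}\varepsilon^r\big(1+t\varepsilon^{r_0-r}\big).$$
The choice of $\kappa$ gives $t\varepsilon^{r_0-r}\le t^{1+r-r_0}2^{-j(\mu+a)(r_0-r)}\le1$. Finally, $\varepsilon^r/\sigma_j=2^b(2t)^{1-r}$. □

The second lemma produces undetected signals from entropy. Its proof uses a conditioning argument familiar from stochastic localization (see El Alaoui and Montanari (2022)). Jia and Polyanskiy (2025) prove a related comparison of testing and estimation for orthosymmetric convex sets.

**Lemma 5.2** *Let $|\cdot|$ be a seminorm on a subspace of $\mathbb R^n$, and let $t\ge1$ and $\rho>0$. Suppose the subspace contains $N$ points of Euclidean norm at most $t$ with pairwise $|\cdot|$-distances at least $2\rho$, where $\ln N\ge27t^4$. If $\mathbb P\{\zeta\in K\}\ge11/12$, then the subspace contains an undetected $\theta$ with $\|\theta\|\le2t$ and $|\theta|\ge\rho$.*

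**Proof** Let $\vartheta$ be uniform on the $N$ points, and let $Y_k=\vartheta+\zeta_k$ with independent standard Gaussian $\zeta_k$. Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$. Put
$$m_k=\mathbb E[\vartheta\mid\mathcal F_k],\qquad v_k=\tfrac12\mathbb E\|\vartheta-m_k\|^2 .$$
Let $\Delta_k$ be the expected Kullback–Leibler divergence of the law of $Y_{k+1}$ given $\mathcal F_k$ from $N(m_k,I)$. Since $v_k$ is the expected divergence of $N(\vartheta,I)$ from $N(m_k,I)$,
$$v_k=I(\vartheta;Y_{k+1}\mid\mathcal F_k)+\Delta_k .$$

By the identity of Guo, Shamai and Verdú (2005), this mutual information is half the integral of the minimal mean square error over signal-to-noise ratios in $[0,1]$. That error is non-increasing in the ratio, so the information is at least $v_{k+1}$. Hence $\sum_k\Delta_k\le v_0\le t^2/2$, and some $0\le k\le25t^2$ has $\Delta_k\le1/50$.

For this $k$, Pinsker's inequality gives
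$$\mathbb E\,\pi(\vartheta-m_k)=\mathbb P\{Y_{k+1}-m_k\in K\}\ge\tfrac{11}{12}-\tfrac1{10}>\tfrac45 .$$
So $\vartheta-m_k$ is undetected with probability greater than $3/5$.

On the other hand, $I(\vartheta;Y_1,\dots,Y_k)\le kt^2/2\le12.5\,t^4$. If $|\vartheta-m_k|<\rho$, then $\vartheta$ is the point nearest to $m_k$ in the seminorm. By Fano's inequality, this has probability at most $(12.5\,t^4+\ln2)/\ln N<1/2$.

Thus some realization $\theta=\vartheta-m_k$ is undetected and has $|\theta|\ge\rho$. It lies in the subspace, and $\|\theta\|\le2t$. □

**Proof of Theorem 5.1** For $i\ge0$ let $F_{j,i}$ be a largest subset of $\Pi_jF$ with pairwise $X_\nu$-distances exceeding $2^{-i}$. Put $F_{j,-1}=\{0\}$. For every $i\ge-1$, each point of $\Pi_jF$ is within $2^{-i}$ of $F_{j,i}$.

*Part (i).* Let $J$ be the largest integer with $\sigma_J\le1$, and let $n=n_0+\dots+n_J$. Then $J=O(\ln(1/\varepsilon))$ and $n=O(\varepsilon^{-d/b})$. Write $z_j=\theta_j+\zeta_j$ for block $j$ of the vector in Lemma 2.1(a).

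For a constant $B$, put $\gamma_{j,i}^2=4H_j(2^{-i})+2i+2B\ln(1/\varepsilon)$. Let $K_j$ be the set of vectors $v$ supported on block $j$ such that
$$|\langle G^*(f-f'),v\rangle|\le\gamma_{j,i}\|G^*(f-f')\|\qquad\text{for all }i\ge0,\ f\in F_{j,i},\ f'\in F_{j,i-1}.$$
This set is closed, convex and symmetric. A union bound gives $\mathbb P\{\zeta_j\notin K_j\}\le2\varepsilon^B$.

Let $\hat\theta_j$ be the element of $z_j-K_j$ of least Euclidean norm, and set $\hat x=G\sum_{j\le J}\hat\theta_j$. Since $\|\hat\theta_j\|\le\|z_j\|$, this reconstruction is tempered.

Let $x\in W_\mu(M)$ with $\varepsilon\le M\le1$. Then
$$\|\theta_j\|\le t_j:=M\varepsilon^{-1}2^{-j(\mu+a)}\le\varepsilon^{-1},\qquad\sigma_jt_j^{1-r}=M^{1-r}\varepsilon^r. \tag{16}$$
Suppose that $\zeta_j\in K_j$. Then $\|\hat\theta_j\|\le\|\theta_j\|$, so $v=\hat\theta_j-\theta_j$ satisfies $\|v\|\le2t_j$ and $v\in2K_j$. Approximate $\Pi_jf$ successively in $F_{j,0},\dots,F_{j,I}$ and use (14). For every $f\in F$ and $I\ge0$ this gives

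$$|\langle f,Gv\rangle|\le2^b\sigma_j\Big(6\sum_{i=0}^I2^{-i}\gamma_{j,i}+2^{1-I}t_j\Big). \tag{17}$$

If $t_j\ge1$, choose $I$ with $2^I\le t_j^r<2^{I+1}$. Both $2^j$ and $2^I$ are bounded by powers of $1/\varepsilon$. Hence $w(F)\le2/r$ implies $\gamma_{j,i}\le\varepsilon^{-o(1)}2^{i/r}$ for $i\le I$, and (17) is at most $\varepsilon^{-o(1)}\sigma_jt_j^{1-r}$. If $t_j<1$, the same bound follows directly from $\|v\|\le2t_j$.

By (16), on the event that $\zeta_j\in K_j$ for all $j\le J$, these blocks contribute at most $\varepsilon^{-o(1)}M^{1-r}\varepsilon^r$, uniformly over $F$.

The complementary event has probability at most $2(J+1)\varepsilon^B$. The contribution of the blocks $j\le J$ never exceeds $2^b\sum_{j\le J}(\|z_j\|+\|\theta_j\|)$. The fourth moment of this sum is bounded by a power of $1/\varepsilon$ that does not depend on $B$, $\mu$ or $M$. For $B$ large enough, the complementary event thus adds $O(\varepsilon)$ to the root mean square error, and $\varepsilon\le M^{1-r}\varepsilon^r$.

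The blocks $j>J$ contribute at most
$$M\sum_{j>J}2^{-j(\mu+\nu)}=O\big(M\varepsilon^{(\mu+\nu)/b}\big)=O\big(M^{1-r}\varepsilon^r\big).$$
This proves (i).

*Parts (ii) and (iii).* We first show that (15) implies

$$w(F)\le r^{-1}\max\{4,\ d/\kappa\}. \tag{18}$$

Let $u=2^{-I}$ and $H=H_j(u)$. The volume bound
$$H\le n_j\ln(3/u) \tag{19}$$
takes care of any finite number of blocks, so let $j$ be large.

For some $0\le i\le I$ we have $\#F_{j,i}/\#F_{j,i-1}\ge e^{H/(I+1)}$. Hence at least $e^{H/(I+1)}$ points of $F_{j,i}$ lie within $2^{1-i}$ of one point $f_0\in F_{j,i-1}$. Put
$$t=\min\Big\{\Big(\frac H{27(I+1)}\Big)^{1/4},\ 2^{\kappa j}\Big\}.$$

Suppose that $t\ge1$. To each of these points $f$ assign the vector
$$\theta_f=\frac{t\,G^*(f-f_0)}{2^{b+1-i}\sigma_j}.$$
By (14), $\|\theta_f\|\le t$. For two different points $f,f'$,
$$|\theta_f-\theta_{f'}|_F\ge\frac{\langle G^*(f-f'),\theta_f-\theta_{f'}\rangle}{2\sigma_j}=\frac{t\,\|G^*(f-f')\|^2}{2^{b+2-i}\sigma_j^2}\ge2^{-b-2}tu .$$

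Apply Lemma 5.2 to the set $K$ of Lemma 5.1. We obtain $2^{-b-3}tu\le2^{o(j)}t^{1-r}$, that is,
$$t\le2^{o(j)}u^{-1/r}.$$
This inequality is trivial when $t<1$.

By the definition of $t$, either $H=27(I+1)t^4$ or $t=2^{\kappa j}$. In the second case, (19) and Assumption 2 give $H\le C(I+1)t^{d/\kappa}$. In both cases
$$H_j(u)\le2^{o(j)}(I+1)\,u^{-\max\{4,d/\kappa\}/r}.$$
Since $H_j$ is monotone, (18) follows.

If $\hat x$ is adaptive at $\mu$, take $M=1$ and $M=\varepsilon$ in (13). This gives (15) with $r_0=1$ and $\kappa=b/r$, and (18) becomes (ii).

The bounds in (iii) give (15) with $\mu=\mu_1$ and $r_0=r(\mu_2)$, so they imply $w(F)<\infty$. Conversely, let $w(F)<\infty$. Since $r(\mu)\to0$ as $\mu\downarrow-\nu$, part (i) applies on a whole interval of values of $\mu$. □

Parts (i) and (iii) combine as follows. Suppose that one tempered reconstruction attains the rate at two smoothness values, with the error measured for one functional at a time. Then, on a possibly different interval of smoothness values, another reconstruction attains it for the largest error over the whole family.

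## 6 Sharpness and examples

The gap between parts (i) and (ii) of Theorem 5.1 cannot be narrowed by any condition on $w(F)$ alone. Inside the gap, one has to return to the modulus (7).

For $1\le p\le2$ consider the Besov-type family
$$F_p=\Big\{f:\ \sum_{k\in\text{block }j}|\lambda_k^\nu\langle f,e_k\rangle|^p\le1\ \text{for all }j\Big\},\qquad w_p=\frac{2p}{2-p}\in[2,\infty].$$
It has order $\nu$. For $p<2$, the unit ball of $\ell_p^n$ has Euclidean packing entropy $O(u^{-w_p}\ln(2n))$ (Schütt (1984)). Hence $w(F_p)\le w_p$.

**Theorem 6.1** *Let Assumptions 1 and 2 hold, and suppose that $n_j\ge c2^{jd}$ for some $c>0$ and all large $j$. Let $\nu<a$, $\mu>-\nu$ and $r=r(\mu)$.*

*(a) A tempered reconstruction adaptive for $F_p$ at $\mu$ exists if and only if $w_p\le2/r$. Thus the bound in Theorem 5.1(i) cannot be raised.*

*(b) There is a family of order $\nu$ with $w(F)=\max\{4/r,\,d/b\}$ for which some tempered reconstruction is adaptive at $\mu$. Thus the bound in Theorem 5.1(ii) cannot be lowered.*

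**Proof** (a) Sufficiency is Theorem 5.1(i). For necessity use Lemma 5.1 with $r_0=1$ and $t=\sqrt l$, where $l=\lfloor2^{j\min\{\kappa,d/4\}}\rfloor$.

Take $l$ disjoint groups of $\lfloor n_j/l\rfloor$ indices in block $j$. Let $\theta$ equal one at an independent, uniformly chosen index in each group, and zero elsewhere. This is a standard prior in signal detection (cf. Baraud (2002)). The $\chi^2$-divergence of the law of $\theta+\zeta$ from $N(0,I)$ is
$$\Big(1+\frac{e-1}{\lfloor n_j/l\rfloor}\Big)^l-1\to0 .$$
So, for large $j$, one of these vectors is undetected. It has $\|\theta\|=t$ and $|\theta|_{F_p}\ge l^{1-1/p}$. Lemma 5.1 now forces $1-1/p\le(1-r)/2$, which is the inequality $w_p\le2/r$.

(b) For $w>0$ let $F=\{f:\|\Pi_jf\|_\nu\le2^{-jd/w}\ \text{for all }j\}$. Volume bounds give $w(F)=w$. Take $J$, $n$ and $t_j$ as in the proof of Theorem 5.1(i).

If $w=d/b$, use $\hat x=Gz$. By (14), its standard deviation is $\|G^*f\|\le2^b\varepsilon\sqrt{J+1}$. Its bias comes from the blocks $j>J$ and was bounded above. Hence (13) holds.

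If $w=4/r$, use the discrepancy estimator with $T=0$ and
$$K=\big\{v:\ \|v_j\|^2\le n_j+B\sqrt{n_j}\,\ln(1/\varepsilon)\ \text{for all }j\le J\big\},$$
where $v_j$ is block $j$ of $v$. This estimator is tempered. We have $\mathbb P\{\chi_k^2>k+2\sqrt{ku}+2u\}\le e^{-u}$ (Laurent and Massart (2000)). So the level is below any prescribed power of $\varepsilon$ once $B$ is large.

By Chebyshev's inequality, undetected vectors satisfy $\|\theta_j\|\le\varepsilon^{-o(1)}2^{jd/4}$. Using $\min\{\alpha,\beta\}\le\alpha^{1-r}\beta^r$ and (16), we get
$$\omega_{0,K}(f,W_\mu(M))\le\varepsilon^{-o(1)}\sum_{j\le J}\sigma_j2^{-jdr/4}\min\{t_j,2^{jd/4}\}\le\varepsilon^{-o(1)}M^{1-r}\varepsilon^r .$$
For $s$ close to $-\nu$ and $B$ large, the remainder in (8) is $O(M\varepsilon^r+\varepsilon)$. Theorem 3.1 gives (13). □

In the following examples $X=L_2(\mathbb T^d)$, $L=(I-\Delta)^{1/2}$, and $A$ is any operator satisfying Assumption 1. Assumption 2 then holds. Families are normalized by a constant factor.

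**Example 1** The point evaluations form a family of order $-d/2$. The map $t\mapsto\Pi_j\delta_t$ is Lipschitz into $X_{-d/2}$ with constant $O(2^j)$. Hence $H_j(u)=O(j+\ln(2/u))$ and $w(F)=0$, and one reconstruction is adaptive at every $\mu>d/2$. This agrees with what is known for thresholding.

**Example 2** Let $d=2$ and $a>1/2$, and consider the integrals $\int_Ex$ over convex sets $E\subset[0,1]^2$. These sets have bounded perimeter, so $\|\mathbf 1_E(\cdot+v)-\mathbf 1_E\|^2\le C|v|$. It follows that

$$\sum_{\lambda_k\ge\lambda}\langle\mathbf 1_E,e_k\rangle^2\le C/\lambda, \tag{20}$$

and the indicators have order $\nu=1/2$.

For discs, a grid on the three parameters gives $H_j(u)=O(j+\ln(2/u))$. So $w(F)=0$, and one reconstruction is adaptive at every $\mu>-1/2$.

For the family of all convex sets, $w(F)=\infty$. To see this, take a fixed disc and about $h^{-1/2}$ disjoint caps of height $h$. Removing any subcollection of the caps leaves a convex set. By the Varshamov–Gilbert bound, there are $\exp(ch^{-1/2})$ such sets whose indicators have pairwise differences $g$ with $\|g\|^2\ge ch$.

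Each $g$ is bounded by one and supported in an annulus of width $h$. By (20), the eigenvalues above $B/h$ carry at most $Ch/B$ of $\|g\|^2$. The eigenvalues below $1/(Bh)$ carry at most
$$e\,\big\langle g,e^{(Bh)^2\Delta}g\big\rangle\le e\,\|g\|_{L_1}\big\|e^{(Bh)^2\Delta}g\big\|_{L_\infty}\le Ch/B .$$
Fix $B$ large. The projections of the indicators onto the remaining band are then separated in $X_{1/2}$ by a constant independent of $h$. This band meets a bounded number of blocks. Hence, for some fixed $u_0>0$, we have $H_j(u_0)\ge c2^{j/2}$ for infinitely many $j$.

By Theorem 5.1(iii), no tempered reconstruction attains the rate $\varepsilon^{r(\mu)-o(1)}$ on $W_\mu(1)$ uniformly over convex sets at two different values of $\mu$. Yet each of these integrals, taken alone, can be estimated adaptively at every $\mu>-1/2$.
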